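# Uniform Lipschitz Property of Shape Constrained B-Splines of Any Order on Arbitrary Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lebair and Shen proved that least squares fitting by splines of order $m$ with a nonnegative $m$th derivative is uniformly Lipschitz in the $\ell_\infty$-norm, provided that the knots are quasi-uniform and the sample is large. We prove this property for splines of every order $k\ge m$ on arbitrary knots. The sign constraint may be replaced by arbitrary convex constraints and penalties on the individual B-spline coefficients of two consecutive derivatives, and the Lipschitz constant depends on $k$ only. The range of the theorem is sharp, even for equally spaced knots. It fails for any two nonconsecutive derivatives. If the $m$th derivative is constrained pointwise, it holds for $k\le m+2$, whereas for $k\ge m+3$ the Lipschitz constant grows like the square root of the number of knots. The proof rests on an extension of Shadrin's theorem (de Boor's conjecture) to bases generated by repeated deletion and integration.

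## 1 Introduction

A regression function is often known to be monotone, to be convex, or more generally to have a nonnegative $m$th derivative. A standard estimator is the least squares spline whose coefficients have nonnegative $m$th differences, possibly with an added roughness penalty. This estimator is nonlinear in the data. Its sup-norm analysis relies on the *uniform Lipschitz property*: the map from weighted data to spline coefficients has an $\ell_\infty$-Lipschitz constant that stays bounded as the number of knots grows.

Two lines of work bear on this property. The first concerns constrained estimators. For equally spaced knots, Shen and Wang [16] treated monotone P-splines with a first order penalty, and Lebair, Shen and Wang [10] treated convex linear P-splines with a second order penalty. Wang and Shen [17, Theorem 3.1] considered convex splines of any degree on such knots, and conjectured that higher order difference constraints behave in the same way. The result closest to ours is due to Lebair and Shen [8, Theorem 2.1]; see also [9]. It allows any $m$, but requires spline order exactly $m$, quasi-uniform knots, and a number of knots that is negligible relative to the sample size. Constraints on several derivatives are left as a future topic in [8].

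The second line concerns linear projectors. Shadrin [15] proved that the orthogonal projector onto splines is bounded in $L_\infty$ independently of the knots. Von Golitschek [5] shortened the proof, and periodic, weighted and Chebyshevian versions are given in [13, 7].

The two lines meet in [8] because, for splines of order $m$, an active constraint simply removes a knot. Each linear piece of the estimator is then a projector onto a spline space. For smoother splines, or for constraints of two orders, the subspaces that occur are in general not spline spaces, and Shadrin's theorem does not apply. We prove a theorem that covers these subspaces. The contributions are as follows.

(1) We establish the uniform Lipschitz property for every spline order $k\ge m$, every knot sequence, and all separable convex constraints and penalties of orders $m-1$ and $m$ (Theorem 2.1). The bound is nonasymptotic, depends on $k$ only, and holds in all weighted $\ell_q$-norms.

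(2) We determine exactly which sets of derivative orders admit such a theorem, and exactly which spline orders admit it under the pointwise shape constraint (Corollary 2.1 and Theorem 2.2).

(3) We bound the inverse Gramian of every basis obtained from step functions by alternately deleting elements and integrating (Proposition 3.2). The proof does not use Shadrin's theorem, which is the case without deletions.

Section 2 states the results and Section 3 proves them. Section 4 derives a risk bound, and Section 5 concludes.

*Notation.* We write $|I|$ for the length of an interval, $\mathbf I_S$ for the indicator of a set, and $\langle f,g\rangle=\int fg\,dx$. For a space $U$ of functions, $\operatorname{dist}_I(g,U):=\inf_{v\in U}\|g-v\|_{L_1(I)}$. The letters $c,C$ denote positive constants that depend only on the spline order.

## 2 Shape Constrained B-splines of Any Order: Uniform Lipschitz Property

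Fix $k\in\mathbb N$ and knots $0=\kappa_0<\dots<\kappa_K=1$, with $\kappa_i=0$ for $i<0$ and $\kappa_i=1$ for $i>K$. Let $B_{p,i}$ be the B-splines of order $p$, supported on $[\kappa_{i-p},\kappa_i]$ and summing to one, and let $M_{p,i}:=B_{p,i}/\int B_{p,i}$. Put
$$N:=K+k-1,\qquad B_i:=B_{k,i},\qquad s_b:=\sum_{i=1}^Nb_iB_i,\qquad h_i:=\int B_i=\frac{\kappa_i-\kappa_{i-k}}k,$$
and $H:=\operatorname{diag}(h_i)$. On $\mathbb R^N$ we use $\|b\|_q:=(\sum h_i|b_i|^q)^{1/q}$ and $\|b\|_\infty:=\max|b_i|$. By de Boor's stability theorem [2], there is a constant $\beta_k$ such that, for any knot sequence,
$$\|s_b\|_{L_q}\le\|b\|_q\le\beta_k\|s_b\|_{L_q},\qquad 1\le q\le\infty.\tag{1}$$

Define weighted difference matrices by $D_0:=I$ and
$$(D_jb)_i:=\frac{k-j}{\kappa_i-\kappa_{i-k+j}}\big((D_{j-1}b)_{i+1}-(D_{j-1}b)_i\big),\qquad 1\le i\le N-j,\quad 1\le j\le k,$$
where the fraction is replaced by $1$ when $j=k$. Then $s_b^{(j)}=\sum_i(D_jb)_iB_{k-j,i}$ for $j<k$, and $D_kb$ lists the jumps of $s_b^{(k-1)}$.

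Let $\mathcal S_m$ be the class of functions on $[0,1]$ with nondecreasing $(m-1)$th derivative. The condition $D_mb\ge0$ implies $s_b\in\mathcal S_m$. The converse holds if $m\le k\le m+2$, because $s_b^{(m)}$ is then a sum of point masses, a step function or a broken line, with masses or values $(D_mb)_i$.

### 2.1 The constrained and penalized estimator

A *design* is a finite positive measure $\omega$ on $[0,1]$. In regression it puts weights at the design points. We measure its distance from Lebesgue measure, on the local scale of the knots, by
$$\delta:=\max_{1\le i\le N}\frac1{h_i}\sup\big\{\,\big|\omega(I)-|I|\big|\ :\ I\subseteq[\kappa_{i-k},\kappa_i]\text{ an interval or a point}\big\}.$$
Let $G_\omega:=(\int B_iB_j\,d\omega)$, and let $G$ be this matrix for Lebesgue measure.

For $O\subseteq\{0,\dots,k\}$, a *penalty of orders $O$* is a function
$$\Phi(b)=\sum_{j\in O}\sum_{i=1}^{N-j}\pi_{j,i}\big((D_jb)_i\big),\qquad \Phi\not\equiv\infty,$$
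where each $\pi_{j,i}:\mathbb R\to(-\infty,\infty]$ is closed and convex. A constraint is identified with the penalty that equals $0$ where it holds and $\infty$ elsewhere.

Given data $y$, put $z_i:=h_i^{-1}\int yB_i\,d\omega$. When $G_\omega$ is positive definite, the minimizer of $\frac12\int(y-s_b)^2d\omega+\Phi(b)$ is
$$\hat b(z):=\arg\min_b\ \tfrac12b^TG_\omega b-b^THz+\Phi(b).\tag{2}$$
Penalties of two consecutive orders include the constraint $D_mb\ge0$, two-sided bounds that vary with $i$, $\ell_1$ penalties, and the quadratic P-spline penalties of [11]. They also include combinations such as a monotone cubic spline with a second order penalty.

### 2.2 Main results

**Theorem 2.1.** *For each $k\in\mathbb N$ there is a constant $c_k\ge2$ with the following property. Let $1\le m\le k$, let the knots be arbitrary, and let $\Phi$ be any penalty of orders $\{m-1,m\}$. If $\delta\le\delta_k:=1/((2k-1)c_k)$, then $G_\omega$ is positive definite and*
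$$\|\hat b(z)-\hat b(z')\|_q\le c_k\|z-z'\|_q\qquad\text{for all }z,z'\in\mathbb R^N,\ 1\le q\le\infty.$$

**Corollary 2.1.** *If $m\le k\le m+2$, the same bound holds for least squares fitting over all splines of order $k$ that belong to $\mathcal S_m$.*

In [8] one has $k=m$, the knot spacings are at least $c_{\kappa,1}/K$, and $\omega$ puts mass $x_{l+1}-x_l\le c_\omega/n$ at the design point $x_l$. Then $h_i\ge c_{\kappa,1}/(mK)$ and $\delta\le mc_\omega K/(c_{\kappa,1}n)$. The input vector used there is $KHz$. Thus Theorem 2.1 contains the main theorem of [8], with constant $mc_m/c_{\kappa,1}$, and it replaces $K/n\to0$ by a fixed bound on $K/n$.

Neither the set of orders in Theorem 2.1 nor the range of $k$ in Corollary 2.1 can be enlarged. Let $L(\Phi)$ denote the $\ell_\infty$-Lipschitz constant of (2) for Lebesgue measure.

**Theorem 2.2.** *Fix $k$, and let $\kappa_i=i/K$ for $0\le i\le K$.*

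1. *If $O$ has two elements that differ by at least $2$, there are penalties $\Phi_K$ of orders $O$ with $L(\Phi_K)\to\infty$ as $K\to\infty$.*
2. *If $m\ge1$, $k\ge m+3$, and $\Phi_K$ is the constraint $s_b\in\mathcal S_m$, then $c\sqrt K\le L(\Phi_K)\le C\sqrt K$ for all large $K$.*

*In both cases the Lipschitz constants also diverge along every sequence of designs with $\delta\to0$.*

### 2.3 Outline of the argument

We first reduce to Lebesgue measure and to linear projectors. The Gramians of these projectors are totally positive. By an observation of de Boor [3], the inverse of such a matrix is controlled by a single bounded element whose inner products with the basis alternate uniformly in sign. Shadrin [15] used for this purpose a spline orthogonal to all splines of one lower order.

We follow this strategy, but construct the element as an average of sign functions (Lemma 3.3), so that it is automatically bounded by one. The average is an ordered integral of a determinant, of the type studied by de Bruijn [4]. Uniform alternation then follows from two properties of a basis that survive both deletion and integration (Proposition 3.1).

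## 3 Proofs of the Main Results

No design points occur in this section, and $n$ is a free index.

### 3.1 Technical lemmas

We use two elementary facts.

**(M)** If closed convex penalties $\Phi_t$ increase pointwise to $\Phi\not\equiv\infty$, then the minimizers $b_t$ of (2) converge to the minimizer for $\Phi$. Indeed, the objectives satisfy $J_s(b_t)\le\min J$ for $s\le t$. Hence $(b_t)$ is bounded, and every limit point minimizes $J$.

**(S)** If $HA$ is symmetric, then $\|A\|_q\le\|A\|_\infty$ for all $q$. Indeed, $\|A\|_1=\|A\|_\infty$ by duality, and interpolation gives the rest.

For a positive definite $A$ and a subspace $V\subseteq\mathbb R^N$, let $R(A,V):=F^T(FAF^T)^{-1}F$, where the rows of $F$ form a basis of $V$. Put $R(A,\{0\}):=0$ and $R_V:=R(G,V)$. Such matrices describe the linear pieces in [8, 16]. The next lemma is a version of the convex hull property of weighted least squares [1].

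**Lemma 3.1.** *Let $\omega$ be Lebesgue measure and $\Phi(b)=\sum_j\pi_j(a_j^Tb)\not\equiv\infty$, with closed convex $\pi_j$. For any $z,z'$ we have $\hat b(z)-\hat b(z')=RH(z-z')$, where $R$ is a convex combination of matrices $R_V$ with $V=\bigcap_{j\in\alpha}a_j^\perp$ and $\alpha$ an index set.*

*Proof.* Suppose first that the $\pi_j$ are differentiable. Subtracting the two optimality conditions gives
$$\Big(G+\sum_j\lambda_ja_ja_j^T\Big)\big(\hat b(z)-\hat b(z')\big)=H(z-z'),$$
where $\lambda_j\ge0$ is a difference quotient of $\pi_j'$.

Let $R=R(A,V)$ and $t=a^TRa$. If $t=0$, then $V\subseteq a^\perp$, and adding $\lambda aa^T$ to $A$ does not change $R$. If $t>0$, then
$$R(A+\lambda aa^T,V)=R-\frac{\lambda}{1+\lambda t}Raa^TR,\qquad R(A,V\cap a^\perp)=R-\frac1tRaa^TR.$$
So $R(A+\lambda aa^T,V)$ is a convex combination of $R(A,V)$ and $R(A,V\cap a^\perp)$. Removing the rank one terms one at a time proves the claim.

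In general, replace each $\pi_j$ by its Moreau envelopes, which are differentiable and increase to $\pi_j$. Then use (M) and the compactness of the convex hull. ∎

**Lemma 3.2.** *Let $\Xi:=H^{-1}(G_\omega-G)$ and $\varepsilon:=(2k-1)\delta$. Then $\|\Xi\|_q\le\varepsilon$. Suppose that $G_\omega$ is positive definite and $\Phi\not\equiv\infty$ is closed and convex. Then the $\|\cdot\|_q$-Lipschitz constants $L_\omega$ and $L$ of (2), for $\omega$ and for Lebesgue measure, satisfy*
$$L_\omega\le L(1+\varepsilon L_\omega),\qquad L\le L_\omega(1+\varepsilon L).$$

*Proof.* B-splines are unimodal, so each set $\{B_i>u\}\cap\{B_j>v\}$ is an interval. Integration over $u,v\in(0,1)$ gives $|(G_\omega-G)_{ij}|\le\delta h_i$. Each row has at most $2k-1$ nonzero entries, so (S) gives the first claim.

Both Lipschitz constants are finite by strong convexity. The optimality condition $Hz-G_\omega b\in\partial\Phi(b)$ is the same as $H(z-\Xi b)-Gb\in\partial\Phi(b)$. Hence $b$ solves the problem for $\omega$ with input $z$ if and only if it solves the Lebesgue problem with input $z-\Xi b$. Both inequalities follow. ∎

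We turn to total positivity. Unless stated otherwise, functions in a list are bounded and compactly supported. Put
$$\mathcal W_n:=\{x_1<\dots<x_n\},\qquad [u_1,\dots,u_n](x):=\det\big(u_j(x_i)\big).$$
A list is *totally positive* (TP) if the determinant of each sublist is nonnegative almost everywhere on the corresponding $\mathcal W_s$. The composition formula [6] states that
$$\det\Big(\int u_iv_jw\Big)=\int_{\mathcal W_n}[u]\,[v]\prod_iw(x_i)\,dx.$$
It has two standard consequences.

**(T1)** If $u$ and $v$ are TP lists and $w\ge0$, then all minors of $(\int u_iv_jw)$ are nonnegative. If this matrix has an inverse $A$, then $(-1)^{i+j}A_{ij}\ge0$.

**(T2)** A linearly independent list is TP if each block of consecutive members has a nonnegative determinant.

To verify (T2), convolve the list with a Gaussian. The Gaussian kernel is strictly totally positive, so the block determinants become strictly positive. Fekete's criterion [6, Chapter 2] says that a matrix has all minors positive if those with consecutive rows and columns are positive. Apply it and let the variance tend to zero.

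**Lemma 3.3.** *Let $u_1,\dots,u_n$ be linearly independent, with span $U$ and with $[u]\ge0$ on $\mathcal W_n$. Let $\mathcal C$ be the cone of functions $g$ with $[u,g]\ge0$ on $\mathcal W_{n+1}$. For a bounded weight $w>0$, define*
$$\phi(y):=\frac1Z\int_{\mathcal W_n}[u](x)\prod_{i=1}^n\operatorname{sgn}(y-x_i)\,w(x_i)\,dx,\qquad Z:=\int_{\mathcal W_n}[u](x)\prod_{i=1}^nw(x_i)\,dx.$$
*Call an interval $d$-local if all but at most $d$ of the $u_j$ vanish almost everywhere on it.*

1. *$|\phi|\le1$, and $\int\phi vw=0$ for all $v\in U$.*
2. *If $g\in\mathcal C$, then $\int\phi gw\ge0$. If moreover $w\ge1$ on a $d$-local interval $I$, then $\int\phi gw\ge\operatorname{dist}_I(g,U)/(d+1)$.*
3. *If $w=1$, then $\phi$ is absolutely continuous and $\phi'\in U$. It equals $1$ to the right of all the supports and $(-1)^n$ to their left.*
4. *If $f_1,\dots,f_s\in\mathcal C$ and $I_1,\dots,I_s$ are $d$-local, possibly empty, subintervals of $I$, then*
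$$\operatorname{dist}_I\Big(\sum_jf_j,U\Big)\ge\frac1{d+1}\sum_j\operatorname{dist}_{I_j}(f_j,U).$$

*Proof.* Linear independence gives $Z>0$, and $|\phi|\le1$ is immediate. Expansion along the last column gives, for any $g$,
$$\int_{\mathcal W_{n+1}}[u,g](x)\prod_iw(x_i)\,dx=Z\int\phi gw.\tag{3}$$
This proves statement 1 and the first part of statement 2.

For fixed $x\in\mathcal W_n$, the function $y\mapsto[u,g](x,y)$ equals $[u](x)g(y)$ plus an element of $U$. Therefore
$$\int_I\big|[u,g](x,y)\big|\,w(y)\,dy\ge[u](x)\operatorname{dist}_I(g,U).$$
Integrate this against $\prod w(x_i)\,dx$. On the left, each point of $\mathcal W_{n+1}$ is counted once for each of its coordinates in $I$. The determinant vanishes if there are more than $d+1$ such coordinates, since the corresponding rows are supported on $d+1$ columns. By (3), the left side is at most $(d+1)Z\int\phi gw$. This proves statement 2.

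Next, $\prod_i\operatorname{sgn}(y-x_i)=(-1)^n+2\sum_i(-1)^{n-i}\mathbf I_{\{x_i<y\}}$ almost everywhere on $\mathcal W_n$. For $w=1$ this yields
$$\phi(y)=(-1)^n+\frac2Z\int_{-\infty}^y\int_{\mathcal W_{n-1}}[u](x,t)\,dx\,dt.$$
The inner integral belongs to $U$ as a function of $t$, which proves statement 3.

Finally, take $w=\mathbf I_I+\eta$. For $v\in U$, statement 1 gives $\int|\sum f_j-v|w\ge\sum\int\phi f_jw$. Apply statement 2 and let $\eta\downarrow0$. ∎

Statement 4 is closely related to the linearity of best $L_1$ approximation on the convexity cone of a weak Chebyshev system [12].

For a list $\mu=(\mu_0,\dots,\mu_n)$ of probability densities, define
$$g_l(y):=\int_{-\infty}^y(\mu_{l-1}-\mu_l)\quad(1\le l\le n),\qquad g_0(y):=\int_y^\infty\mu_0,\qquad g_{n+1}(y):=\int_{-\infty}^y\mu_n.\tag{4}$$
These functions sum to one. They span the functions whose derivative lies in $\operatorname{span}\mu$, and $g_1,\dots,g_n$ span the compactly supported ones.

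**Lemma 3.4.** *Let $\mu$ be linearly independent and TP. Then so is $(g_0,\dots,g_{n+1})$, restricted to any bounded interval $\Omega$ that contains the supports of the $\mu_l$.*

*Proof.* Independence follows by differentiation. Let $\int u_0=1$, and let $f_1,\dots,f_s$ be compactly supported Lipschitz functions. Then
$$[f_1,\dots,f_s](y)=\int_{x_0<y_1<x_1<\dots<y_s<x_s}[u_0,-f_1',\dots,-f_s'](x)\,dx.\tag{5}$$
To see this, integrate each row over its own interval and replace the rows by their cumulative sums. The last row becomes $(1,0,\dots,0)$, and expansion along it gives (5).

For a block $g_a,\dots,g_e$ with $1\le a\le e\le n$, take $u_0=\mu_{a-1}$. Column operations turn the integrand into $[\mu_{a-1},\dots,\mu_e]\ge0$. By (T2), $(g_1,\dots,g_n)$ is TP. To include $g_0$ and $g_{n+1}$, append to $\mu$ a uniform density on each side of $\Omega$, apply this result, and restrict to $\Omega$. ∎

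### 3.2 Construction of admissible bases

We define *admissible lists* of probability densities inductively. Each member $\mu_l$ carries an interval $[\sigma_l,\tau_l]$ outside which it vanishes.

- A list of order $1$ is any sublist of the normalized indicators of consecutive intervals $[t_l,t_{l+1}]$, where $t_0<t_1<\cdots$.
- If $\mu=(\mu_0,\dots,\mu_n)$ has order $p$, let $\mu^+$ consist of the functions $\hat g_l:=g_l/\int g_l$, with intervals $E_l:=[\sigma_{l-1},\tau_l]$, for $1\le l\le n$. A list of order $p+1$ is any sublist of such a $\mu^+$.

By Lemma 3.4, admissible lists are well defined, linearly independent and TP, and $0\le g_l\le1$. The following properties of a list of order $p$ are immediate by induction. Each $\mu_l$ is a piecewise polynomial of degree less than $p$ with at most $2^p$ breakpoints. The sequences $\sigma_l$ and $\tau_l$ increase, and $\tau_l\le\sigma_{l+p}$. Consequently,
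$$\text{each }E_l\text{ is }2p\text{-local for }\mu,\qquad\text{and}\qquad\sum_l\mathbf I_{E_l}\le p+1\ \text{ a.e.}\tag{6}$$

**Proposition 3.1.** *For each $p$ there is $\gamma_p>0$ such that every admissible list $\mu$ of order $p$, with span $U$, has the following properties for $1\le l\le n$.*

*(a) The list $(\mu_0,\dots,\mu_{l-1},g_l,\mu_l,\dots,\mu_n)$ is TP.*

*(b) For every interval $I\subseteq E_l$, we have $\operatorname{dist}_I(g_l,U)\ge\gamma_p|I|^{p+1}/|E_l|^p$.*

*Proof.* A list of order $p$ arises from consecutive indicators by $p$ passages to a sublist and $p-1$ integrations. We check the initial list and each of the two operations.

(i) *Consecutive indicators.* Here $g_l$ is a hat function, and the collocation matrices of the list in (a) are block diagonal. The only block with several columns is that of $(\mu_{l-1},g_l,\mu_l)$. After scaling the columns, it consists of rows $(1,a,0)$ with $a\ge0$ increasing, followed by rows $(0,a,1)$ with $a\ge0$ decreasing. All its minors are nonnegative, which proves (a).

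At least half of $I$ lies in an interval on which the members of $U$ are constant and $g_l$ is linear with absolute slope at least $1/|E_l|$. This gives (b) with constant $1/16$.

(ii) *Passing to a sublist.* Suppose that $\mu$ has order $p$ and satisfies (a), and (b) with constant $\gamma$. Let $\mu_j,\mu_{j'}$ be neighbors in a sublist with span $\tilde U$. The associated function and interval are
$$\tilde g=\sum_{j<l\le j'}g_l,\qquad\tilde E=\bigcup_{j<l\le j'}E_l.$$
By (a), each of these $g_l$ can be inserted between $\mu_j$ and $\mu_{j'}$ with the sublist remaining TP. Linearity of determinants gives (a) for $\tilde g$.

It also follows that these $g_l$, multiplied by one common sign, lie in the cone $\mathcal C$ of the sublist. For $I\subseteq\tilde E$, Lemma 3.3(4), the inclusion $\tilde U\subseteq U$, Hölder's inequality and (6) give
$$\operatorname{dist}_I(\tilde g,\tilde U)\ge\frac\gamma{2p+1}\sum_{j<l\le j'}\frac{|I\cap E_l|^{p+1}}{|E_l|^p}\ge\frac\gamma{2p+1}\cdot\frac{|I|^{p+1}}{\big((p+1)|\tilde E|\big)^p}.$$

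(iii) *Integration.* Suppose that $\mu$ has order $p$ and satisfies (a) and (b). The function (4) associated with the neighbors $\hat g_l,\hat g_{l+1}$ of $\mu^+$ is
$$\Gamma(y):=\int_{-\infty}^y(\hat g_l-\hat g_{l+1}),$$
and its interval is $E:=E_l\cup E_{l+1}$.

We prove (b) first. Let $I\subseteq E$. At least half of $I$ lies in $E_j$ for some $j\in\{l,l+1\}$. The members of $\mu$ have at most $2p\,2^p$ breakpoints inside $E_j$. Hence there is an interval $I'\subseteq I\cap E_j$, free of breakpoints, with $|I'|\ge c|I|$.

For $v\in\operatorname{span}\mu^+$, the function $\Gamma-v$ is a polynomial of degree at most $p+1$ on $I'$, and $v'\in U$. By equivalence of norms on polynomials and scaling,
$$\|\Gamma-v\|_{L_1(I')}\ge c|I'|\operatorname{dist}_{I'}(\hat g_l-\hat g_{l+1},U).$$
By (a), the functions $\hat g_l$ and $-\hat g_{l+1}$, multiplied by $(-1)^{n+1-l}$, both lie in the cone $\mathcal C$ of $\mu$. Lemma 3.3(4), property (b), and $\int g_j\le|E_j|$ now give
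$$\|\Gamma-v\|_{L_1(I)}\ge c|I'|\operatorname{dist}_{I'}(\hat g_j,U)\ge c\,\frac{|I|^{p+2}}{|E|^{p+1}}.$$
This is (b) for $\mu^+$. In particular, $\Gamma\notin\operatorname{span}\mu^+$.

By (T2) and Lemma 3.4, property (a) only needs to be checked for blocks $(g_a,\dots,g_l,\Gamma,g_{l+1},\dots,g_e)$ with $a\le l+1$ and $e\ge l$. Apply (5) with $u_0=\mu_{a-1}$. After column operations, the integrand is
$$\begin{aligned}&[\mu_{a-1},\dots,\mu_l,\ \hat g_{l+1}-\hat g_l,\ \mu_{l+1},\dots,\mu_e]\\&\qquad=[\mu_{a-1},\dots,\mu_l,\hat g_{l+1},\mu_{l+1},\dots,\mu_e]+[\mu_{a-1},\dots,\mu_{l-1},\hat g_l,\mu_l,\dots,\mu_e].\end{aligned}$$
Both terms are nonnegative by (a) for $\mu$. ∎

### 3.3 Uniform bounds for admissible bases

Let $\mu=(\mu_0,\dots,\mu_n)$ be admissible of order $p$, and put $\gamma:=\gamma_p/(2p+1)$. Let $\phi$ be the function of Lemma 3.3 for a sublist $\nu$ of $\mu$ and a weight $w$. Let $\#(l)$ be the number of members $\mu_j$ of $\nu$ with $j\ge l$. Proposition 3.1, (6) and Lemma 3.3(2) show that, for $1\le l\le n$,
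$$(-1)^{\#(l)}\int\phi g_lw\ge0,\qquad\text{and}\qquad(-1)^{\#(l)}\int\phi g_lw\ge\gamma|E_l|\ \text{ if }w\ge1\text{ on }E_l.\tag{7}$$

**Lemma 3.5.** *If $s=\sum_{l=1}^na_lg_l$, then $|a_i|\le\gamma^{-1}\|s\|_{L_\infty}$ for each $i$.*

*Proof.* Take $\nu=\mu$ and $w=\mathbf I_{E_i}+\eta$, and work in $L_2(\Omega,w)$ with $\Omega$ as in Lemma 3.4. Let $A$ be the inverse Gramian of $g_1,\dots,g_n$, and let $v_l:=\int\phi g_lw$. By (T1) and (7), every term of $v^TAv$ is nonnegative. Also, $v^TAv$ is the squared norm of the projection of $\phi$ onto the span of the $g_l$. Hence
$$\gamma^2|E_i|^2A_{ii}\le v^TAv\le\int_\Omega w.$$
The Cauchy–Schwarz inequality gives
$$a_i^2\le A_{ii}\int s^2w\le\|s\|_{L_\infty}^2\Big(\frac{\int_\Omega w}{\gamma|E_i|}\Big)^2.$$
Let $\eta\downarrow0$. ∎

**Proposition 3.2.** *Let $1\le l_1<\dots<l_Q\le n$ and $\psi_j:=g_{l_j}$. The inverse $A$ of the Gramian $(\langle\psi_i,\psi_j\rangle)$ satisfies*
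$$\sum_{j=1}^Q|A_{ij}|\,|E_{l_j}|\le\frac2{\gamma^2},\qquad 1\le i\le Q.$$

*Proof.* Fix $i$ and put $s:=\sum_jA_{ij}\psi_j$. We choose a sublist adapted to $i$, namely $\nu=(\mu_{e_0},\dots,\mu_{e_Q})$ with
$$(e_0,\dots,e_Q):=(l_1-1,\dots,l_i-1,\ l_i,\dots,l_Q).$$
Set $e_{-1}:=-1$ and $e_{Q+1}:=n+1$. The functions (4) of $\nu$ are
$$\Psi_j=\sum_{e_{j-1}<l\le e_j}g_l,\qquad0\le j\le Q+1.$$
Thus $\Psi_i=\psi_i$. The function $\psi_j$ is the first summand of $\Psi_j$ when $1\le j<i$, and the last when $i<j\le Q$.

Let $\phi$ correspond to $\nu$ and $w=1$, and put $\epsilon_j:=(-1)^{Q+1-j}$. By (T1) and (7),
$$\epsilon_i\langle s,\phi\rangle=\sum_{j=1}^Q|A_{ij}|\,\epsilon_j\langle\psi_j,\phi\rangle\ge\gamma\sum_{j=1}^Q|A_{ij}|\,|E_{l_j}|.\tag{8}$$
By Lemma 3.3(3), $\phi=\sum_{j=0}^{Q+1}a_j\Psi_j$ with $a_0=\epsilon_0$ and $a_{Q+1}=1$. To bound the left side of (8), we establish two sign properties.

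First, $\epsilon_ja_j\ge0$ for all $j$. Indeed, $\epsilon_j\int_\Omega\phi\Psi_j\ge0$ for $1\le j\le Q$ by (7). The same holds for $j=0$ and $j=Q+1$ if $\Omega$ extends far enough in both directions, since $\epsilon_j\phi\Psi_j=1$ on the corresponding half-line. The claim follows from (T1), applied to the Gramian of the $\Psi_j$ on $\Omega$.

Second, $\epsilon_i\epsilon_j\langle s,\Psi_j\rangle\le0$ for $j\ne i$. Let $g_l$ be a summand of $\Psi_j$. By Cramer's rule, $\langle s,g_l\rangle$ is a positive multiple of the determinant of the Gramian of the $\psi$'s with column $i$ replaced by $(\langle\psi_t,g_l\rangle)_{t=1}^Q$. Either two columns coincide, or $|j-i|-1$ transpositions put the columns in increasing order of their index in $(g_0,\dots,g_{n+1})$. The claim follows from Lemma 3.4 and (T1).

Since $\langle s,\Psi_i\rangle=1$, we obtain
$$\epsilon_i\langle s,\phi\rangle=\epsilon_ia_i+\sum_{j\ne i}(\epsilon_ja_j)\,\epsilon_i\epsilon_j\langle s,\Psi_j\rangle\le|a_i|.$$
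Finally, $a_i$ is the coefficient of $g_{l_i}$ in $\phi-a_0g_0-g_{n+1}$. This function lies in the span of $g_1,\dots,g_n$ and is bounded by $2$. Lemma 3.5 gives $|a_i|\le2/\gamma$, and (8) completes the proof. ∎

### 3.4 Proof of Theorem 2.1

The subspaces produced by Lemma 3.1 have the form
$$V=\{b:\ (D_mb)_i=0\text{ for }i\in\alpha,\quad(D_{m-1}b)_i=0\text{ for }i\in\alpha'\}.$$
We claim that
$$\|R_VH\|_\infty\le c_k/2\tag{9}$$
for a constant $c_k\ge2$ depending on $k$ only. We may assume $V\ne\{0\}$.

(i) *Separating the boundary knots.* Move the repeated knots slightly outside $[0,1]$, so that $\kappa_{1-k}<\dots<\kappa_N$, and define $G$ and $H$ by integrals over $\mathbb R$. The matrices $G$, $H$ and $D_{m-1}$ depend continuously on the knots, since the denominators in $D_{m-1}$ are positive at the original knots. The space $V$ is the preimage, under the surjective map $D_{m-1}$, of the fixed space
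$$\{d:\ d_i=d_{i+1}\text{ for }i\in\alpha,\quad d_i=0\text{ for }i\in\alpha'\}.$$
Hence $R_VH$ is also continuous, and it suffices to prove (9) for distinct knots.

For distinct knots, $B_{p+1,i}'=M_{p,i-1}-M_{p,i}$ on $\mathbb R$. The full lists $(M_{p,i})_i$ are therefore admissible, each arising from the previous one by integration.

(ii) *Identifying $V$.* Put $p:=k-m+1$. On $\mathbb R$ we have
$$s_b^{(m-1)}=\sum_{i=2-m}^Nd_iB_{p,i},\qquad d_i=(D_{m-1}b)_i\ \text{ for }1\le i\le N-m+1.$$
Partition $\{2-m,\dots,N\}$ into runs by joining $i$ to $i+1$ whenever $i\in\alpha$. Then $b\in V$ if and only if $s_b^{(m-1)}$ lies in the span of the sums $\sum_{i\in\text{run}}B_{p,i}$ over those runs that do not meet $\alpha'$.

After normalization, these sums form an admissible list of order $p$. For $p=1$ they are indicators of nonoverlapping intervals. For $p\ge2$, delete the members with $i\in\alpha$ from $(M_{p-1,i})_{i=1-m}^N$, integrate, and then delete the runs that meet $\alpha'$.

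Integrate $m-1$ more times and use the remark after (4). This shows that $\{s_b:b\in V\}$ is the span of an admissible list of order $k$.

(iii) *Bounding the projector.* If $k=1$, then $R_VH$ averages over some runs and vanishes on the others, so (9) holds with $c_1=2$.

If $k\ge2$, the space has a basis $\psi_1,\dots,\psi_Q$ as in Proposition 3.2, with $\gamma=\gamma_{k-1}/(2k-1)$. Let the rows of $F$ be the B-spline coefficient vectors of the $\psi_j$, so that $R_V=F^TAF$. Since $\psi_j\ge0$ and $\sum\psi_j\le1$, inequality (1) gives
$$\|F^T\|_\infty\le\beta_k,\qquad|(FHz)_j|\le\beta_k\|\psi_j\|_{L_1}\|z\|_\infty\le\beta_k|E_{l_j}|\,\|z\|_\infty.$$
Proposition 3.2 now yields (9) with $c_k:=\max(2,4\beta_k^2/\gamma^2)$.

(iv) *Conclusion.* By (9), (S) and Lemma 3.1, the Lipschitz constant for Lebesgue measure is at most $c_k/2$ for every $q$.

Let $\delta\le\delta_k$. Taking $V=\mathbb R^N$ in (9) gives $\|G^{-1}(G_\omega-G)\|_\infty\le1/2$. So the positive semidefinite matrix $G_\omega$ is invertible. Lemma 3.2 then gives $L_\omega\le c_k/2+L_\omega/2$, which proves the theorem. Corollary 2.1 is the special case of the constraint $D_mb\ge0$. ∎

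### 3.5 Proof of Theorem 2.2

For a space $Y$ of functions on $[0,1]$, let $P_Y$ be the orthogonal projector and $\|P_Y\|$ its norm on $L_\infty$. If $Y=\{s_b:b\in V\}$, then $\|P_Y\|\le\|R_VH\|_\infty$. If $Y$ is the orthogonal sum of $Y'$ and $\mathbb R\rho$, then
$$\|P_Y-P_{Y'}\|=\|\rho\|_{L_\infty}\|\rho\|_{L_1}\big/\|\rho\|_{L_2}^2.\tag{10}$$
Let $\Pi$ denote the polynomials of degree less than $m$.

*Proof of statement 1.* Let $j,m\in O$ with $j\le m-2$. Fix $\varepsilon\in(0,\frac12)$ and put
$$\chi(y):=\big((y-1+\varepsilon)_+/\varepsilon\big)^{m-1},\qquad Y:=\Pi+\mathbb R\chi.$$
The function $\chi^{(j)}$ is continuous, vanishes at $1-\varepsilon$, and is at least $1$ at $1$. Choose $\tau\in(1-\varepsilon,1)$ with $\chi^{(j)}(\tau)=\sqrt\varepsilon$. Let $\rho\in Y$ represent the functional $\ell(s):=s^{(j)}(\tau)$, and let $Y':=Y\cap\ker\ell$.

If $s=v+a\chi$ with $v\in\Pi$, restriction to $[0,\frac12]$ gives $\|v\|_{L_2}\le C\|s\|_{L_2}$. Hence also $|a|\sqrt\varepsilon\le C\|s\|_{L_2}$. It follows that
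$$\|\rho\|_{L_2}\le C,\qquad\|\rho\|_{L_1}\ge\ell(y^j)\ge1,\qquad\|\rho\|_{L_\infty}\ge\ell(\chi)/\|\chi\|_{L_1}\ge\varepsilon^{-1/2}.$$
By (10), $\max(\|P_Y\|,\|P_{Y'}\|)\ge c\varepsilon^{-1/2}$.

Choose indices with $i_K/K\to1-\varepsilon$ and $i_K'/K\to\tau$. The constraints $(D_mb)_i=0$, $i\ne i_K$, define the space $\Pi+\mathbb R\chi_K$, where
$$\chi_K(y):=\varepsilon^{1-m}\int(y-t)_+^{m-1}M_{k-m,i_K}(t)\,dt.$$
Here $M_{0,i}$ means the unit mass at $\kappa_i$. Since $\chi_K\to\chi$ uniformly, these spaces converge to $Y$.

On a fixed neighborhood of $\tau$, the $\chi_K$ are eventually polynomials converging to $\chi$. A B-spline coefficient of a polynomial is its polar form evaluated at the interior knots of that B-spline. Therefore the functionals $(D_jb)_{i_K'}$ converge to $\ell$. Adding the constraint $(D_jb)_{i_K'}=0$ thus gives spaces that converge to $Y'$.

Both sets of constraints are penalties of orders $O$. Hence $\liminf_K\sup_\Phi L(\Phi)\ge c\varepsilon^{-1/2}$, and $\varepsilon$ was arbitrary.

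*Proof of statement 2.* Monotonicity of $\partial\Phi_K$ gives $\Delta b^TG\Delta b\le\Delta b^TH\Delta z$ for differences of solutions and inputs. By (1), $h_i\ge1/(kK)$ and $\sum h_i=1$,
$$\|\Delta b\|_\infty\le\sqrt{kK}\,\|\Delta b\|_2\le\beta_k^2\sqrt{kK}\,\|\Delta z\|_\infty.$$
We prove the lower bound in three steps. Write $L:=L(\Phi_K)$ and $r:=k-m\ge3$.

(i) *Faces inherit the bound.* Let $\lambda$ be a linear functional that is nonnegative on the cone $\{b:s_b^{(m)}\ge0\}$. Let $\mathcal F$ be the face on which it vanishes, and let $V:=\operatorname{span}\mathcal F$. Adding $t\lambda$ to the penalty only translates the input $z$. Letting $t\to\infty$ and using (M), we see that the fit over $\mathcal F$ is $L$-Lipschitz. If $b_0$ lies in the relative interior of $\mathcal F$, this fit equals $R_VHz$ for $z$ near $H^{-1}Gb_0$. Hence $\|R_VH\|_\infty\le L$.

(ii) *A family of faces.* We construct nonnegative splines with prescribed double zeros, as in the classical theory of Chebyshev systems. In the variable $t=Ky-1$, the knots are the integers in $[-1,K-1]$. Put $n:=\lfloor K/4\rfloor$, with $K$ so large that $r<2n\le K-2-r$. For $0\le i\le2n$, let $T_i$ be the B-spline of order $r$ with support $[i,i+r]$. These functions are $C^1$.

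We use the Schoenberg–Whitney theorem with double nodes [14, Section 4.8]. Consider the collocation determinant of consecutive $T_i$ at nondecreasing nodes, where a doubled node contributes a value and a first derivative. This determinant is nonnegative. It is positive exactly when each node lies in the open support of the B-spline with the same position in the list.

Define
$$\zeta_j:=2j+(r-2)\frac{n-j}{n-1},\qquad1\le j\le n.$$
These points increase from $\zeta_1=r$ to $\zeta_n=2n$. For $0<\varepsilon<1$ and $0\le\theta\le1$, put $\xi_1:=r-\theta\varepsilon$, $\xi_n:=2n+(1-\theta)\varepsilon$, and $\xi_j:=\zeta_j$ otherwise.

Let $u(t)$ be the collocation determinant of $T_0,\dots,T_{2n}$ at $\xi_1,\xi_1,\dots,\xi_n,\xi_n,t$. Moving the last row past a pair of rows preserves the sign, so $u\ge0$. Write $u=\sum_i(-1)^i\Delta_iT_i$, where $\Delta_i\in\mathbb R$ is the minor that omits the last row and $T_i$. Then $\Delta_0,\Delta_{2n}\ge0$, and
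$$\begin{aligned}\Delta_0>0&\iff 2j<\xi_j<2j-1+r\text{ for all }j&&\iff\theta<1,\\ \Delta_{2n}>0&\iff2j-1<\xi_j<2j-2+r\text{ for all }j&&\iff\theta>0.\end{aligned}$$
In particular, the $2n$ double zero conditions are independent for every $\theta$. Their solutions in $\operatorname{span}(T_0,\dots,T_{2n})$ are the multiples of $u$.

Regard $s_b^{(m)}$ as a function of $t$. Let $\lambda(b)$ be its integral over $[-1,0]\cup[2n+r,K-1]$ plus the sum of its values at the $\xi_j$. A spline that vanishes on these two intervals lies in $\operatorname{span}(T_0,\dots,T_{2n})$, and interior zeros of a nonnegative $C^1$ function are double. So the face is $\{b:s_b^{(m)}\in\mathbb R_+u\}$. By (i), the projector onto $\{s:s^{(m)}\in\mathbb Ru\}$ has norm at most $L$.

Now fix $\eta>0$. By continuity, we can choose $\theta=\theta(\varepsilon)$ so that $\Delta_{2n}=\eta\Delta_0$. Normalize $u$ and let $\varepsilon\downarrow0$. Every limit point has double zeros at all the $\zeta_j$.

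Both $T_0$ and $T_{2n}$ have these double zeros. The determinant of $T_1,\dots,T_{2n-1}$ at $\zeta_1,\zeta_1,\dots,\zeta_{n-1},\zeta_{n-1},\zeta_n$ is positive. So the limit lies in $\operatorname{span}(T_0,T_{2n})$, and it is a nonzero multiple of $T_0+\eta T_{2n}$. We conclude that
$$\|P_Y\|\le L\qquad\text{for }Y:=\{s:\ s^{(m)}\in\mathbb R(T_0+\eta T_{2n})\}\text{ and every }\eta>0.\tag{11}$$

(iii) *A large projector.* Return to the variable $y$, and put $h:=1/K$. Let $M$ and $M^*$ be $T_0$ and $T_{2n}$ normalized to integral one. Define
$$s_1(y):=h^{1-m}\int(x-y)_+^{m-1}M(x)\,dx,\qquad s_2(y):=\int(x-y)_+^{m-1}M^*(x)\,dx,$$
and $s:=s_1+\sqrt h\,s_2$. For $\eta=h^{m-1/2}$, the space in (11) is $Y=\Pi+\mathbb Rs$.

On $[0,1]$ we have $0\le s_1\le C$, $s_1(0)\ge1$, and $s_1=0$ beyond $(r+1)h$. The function $s_2$ is bounded by $1$ and converges in $L_1$ to $(\frac12-y)_+^{m-1}\notin\Pi$ as $K\to\infty$. In particular, $\|P_\Pi s\|_{L_\infty}\le C\|s\|_{L_1}\le C\sqrt h$. For large $K$, the function $\rho:=s-P_\Pi s$ therefore satisfies
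$$\|\rho\|_{L_\infty}\ge\tfrac12,\qquad\|\rho\|_{L_2}^2\le\|s\|_{L_2}^2\le Ch,\qquad\|\rho\|_{L_1}\ge\sqrt h\operatorname{dist}_{[0,1]}(s_2,\Pi)-\|s_1\|_{L_1}\ge c\sqrt h.$$
By (10) and (11), $L\ge c\sqrt K-\|P_\Pi\|$. This proves statement 2.

Finally, for $\delta\le\delta_k$, Lemma 3.2 gives $1/L_\omega\le1/L+(2k-1)\delta$. This proves the assertion about designs. ∎

## 4 Application to Shape Constrained Estimation

Consider observations $y_l=f(x_l)+\sigma\varepsilon_l$, $0\le l\le n$, at distinct points of $[0,1]$, with independent standard normal errors. Let $\omega$ put mass $w_l$ at $x_l$. Let $\mathcal B\ne\emptyset$ be defined by any one-sided or two-sided bounds on the entries of $D_{m-1}b$ and $D_mb$. Let $\hat f:=s_{\hat b}$ be the weighted least squares fit over $\mathcal B$.

**Theorem 4.1.** *For any knots and any design with $\delta\le\delta_k$,*
$$\mathbb E\,\|\hat f-f\|_\infty\le(1+2c_k)\inf_{b\in\mathcal B}\|f-s_b\|_\infty+2c_k\sigma\sqrt{\delta\log(2N)},$$
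*where $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$.*

*Proof.* The level set argument of Lemma 3.2 gives $\int B_i\,d\omega\le(1+\delta)h_i\le2h_i$. For $b\in\mathcal B$, the fit to the noise-free data $s_b$ is $b$ itself. Theorem 2.1 therefore gives
$$\|\hat f-s_b\|_\infty\le c_k\Big(2\|f-s_b\|_\infty+\sigma\max_i|Z_i|\Big),\qquad Z_i:=h_i^{-1}\sum_lw_lB_i(x_l)\varepsilon_l.$$
Each design point in the support of $B_i$ has $w_l\le\delta h_i$, so $\operatorname{Var}Z_i\le2\delta$. The Gaussian maximal inequality gives $\mathbb E\max_i|Z_i|\le2\sqrt{\delta\log(2N)}$. The triangle inequality completes the proof. ∎

For the knots and designs of [8], $\delta=O(K/n)$. Thus, whenever the feasible splines approximate $f$ to order $K^{-\beta}$, the choice $K\asymp(n/\log n)^{1/(2\beta+1)}$ gives the rate $(\log n/n)^{\beta/(2\beta+1)}$. This holds for every spline order $k\ge m$.

## 5 Concluding Remarks

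The uniform Lipschitz property requires neither quasi-uniform knots nor a spline order equal to the order of the constraint. It holds for all penalties of orders $O$ exactly when $\max O-\min O\le1$. Under the pointwise constraint $s\in\mathcal S_m$ with $k\ge m$, it holds exactly when $k\le m+2$. For smoother splines, the sufficient condition $D_mb\ge0$ thus gives a uniformly stable fit, while the exact shape constraint does not.

We have not optimized $c_k$, and we do not claim that the condition $\delta\le\delta_k$ is necessary. Bounding the approximation term in Theorem 4.1 is a separate problem in shape preserving approximation, which is not addressed here.
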